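\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm, algorithm, algcompatible, booktabs, fullpage}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\IPW}{\mathrm{IPW}}
\DeclareMathOperator{\sgn}{sgn}

\title{Minimax Designs for Online Experiments with Arrival Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much variance an online design can remove when the arriving units may depend on earlier treatment assignments. The reservoir design of \cite{morrison} is asymptotically efficient for IID arrivals. We show that it is not robust to feedback: for Lipschitz outcome means in dimension $d\ge3$, an arbitrarily small adaptive tilt of the arrival density destroys its $\sqrt T$-consistency, and no reservoir design improves asymptotically on fair coins in the worst case. Efficiency is nevertheless attainable in every dimension, and we determine the minimax rate. For means of H\"older smoothness $s$ and $a=2s/d$, the excess risk of the unadjusted estimator decays with exponent $\min\{a^2/(1+a),1\}$ when the sample size is known and $\min\{a^2/(1+a),a/2,1\}$ when it is not. The lower bounds rest on an inequality that converts the predictability of any design into bias. The optimal designs use nearly fair coins and, at fine scales, balance the treatment probabilities in place of the treatments.
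\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose that units enter an experiment in sequence, and that each must be assigned to treatment or control as soon as its covariates are recorded. Balancing the covariates across the two groups can make the simplest estimator of the treatment effect as precise as one that knows the outcome regressions. \cite{brs} established this for matched pairs formed in advance. \cite{morrison}, building on \cite{kk}, obtained the same limit online by pairing new units with nearby members of a reservoir.

These results assume that the arrivals do not react to the experiment. In an open-label trial, however, a recruiter sees earlier assignments and has some say in who is enrolled next. On a platform, earlier treatments and outcomes feed the systems that route later traffic. One might expect such feedback to be harmless if it acts only through the recorded covariates, since those are what the design balances. Indeed, the packing argument of \cite{morrison} bounds the reservoir along every arrival sequence in a bounded set. But the variance calculation also needs the small differences within pairs to have random signs. The first member of a pair is assigned before the second arrives, so feedback can align those signs.

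In this paper, we let the density of each arrival on $[0,1]^d$ depend on the whole past, subject only to lying between $1/\Gamma$ and $\Gamma$ for a fixed $\Gamma>1$. We find the best rate at which any covariate-based design can approach efficiency over outcome means of H\"older smoothness $s$. Table \ref{tab:rates} gives the answer, which is the same for every $\Gamma>1$. For Lipschitz means and $d\ge3$, the minimax excess risk is of exact order
\[
T^{-4/(d(d+2))},
\]
compared with $T^{-2/d}$ for IID units known in advance \citep{cyt}. A reservoir design that pairs a positive fraction of its units has worst-case excess risk at least of order $T^{1-2/d}$, which diverges.

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
$a=2s/d$ & $T$ known & $T$ unknown\\
\midrule
$0<a\le1$ & $a^2/(1+a)$ & $a^2/(1+a)$\\
$1<a\le\varphi$ & $a^2/(1+a)$ & $a/2$\\
$\varphi<a<2$ & $1$ & $a/2$\\
$a\ge2$ & $1$ & $1$\\
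\bottomrule
\end{tabular}
\caption{Exponent of decay of the minimax excess risk under feedback, where $\varphi=(1+\sqrt5)/2$. The bounds match up to constants, apart from a factor $\log^2T$ at $a=\varphi$ ($T$ known) and at $a=1$ ($T$ unknown), and an arbitrarily small power of $T$ for $a\ge2$ ($T$ unknown).}
\label{tab:rates}
\end{table}

The danger of predictable assignments was identified by \cite{bh}, and it motivated the biased coins of \cite{efron} and \cite{wei}. The trade-off between predictability and balance has been studied by \cite{smith}, \cite{atkinson} and, for sequential sampling, \cite{mcnulty}. That literature typically reports the two as separate criteria, and the recruiter of \cite{bh} selects on a prognosis that the design cannot see. In our model the design sees everything that is selected on and can try to correct for it. The question is how much of the bias it can remove while still reducing variance.

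The closest work on rates is that of \cite{cyt}. For offline designs with IID units, he obtains the minimax exponent $a$ over H\"older classes with $s\le1$ and $d\ge3$, and attains the exponent $\min\{a,1\}$ over Sobolev classes up to logarithms. \cite{lsl} give efficient sequential balancing designs, again for IID units. The guarantees of \cite{zz}, \cite{arbour} and \cite{krr} allow arbitrary covariate sequences, provided that they are fixed beforehand. Our feedback model is a two-sided version of the smoothed adaptive adversary of \cite{hrs}, who bound the discrepancy of finite-dimensional vectors against it. Uniform discrepancy bounds cannot give efficiency when $s\le d/2$, because the largest imbalance over a H\"older ball is at least of order $T^{1-s/d}$ however the treatments are chosen.

Section \ref{sec:setup} defines the model and the risk. Section \ref{sec:methods} gives the lower bounds and then designs that attain them. Section \ref{sec:scope} specializes the rates and discusses the assumptions. The proofs are collected in Appendix \ref{sec:proofs}.

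\section{Setup}\label{sec:setup}

Unit $t$ has covariates $X_t\in[0,1]^d$, treatment $Z_t\in\{0,1\}$ and response $Y_t$. Put $W_t=2Z_t-1$, and let $\cH_t$ be the history of all three variables through time $t$. Integrals are over $[0,1]^d$ with Lebesgue measure unless a domain is shown.

\begin{definition}\label{def:design}
A \textit{design} is a sequence of functions $f_t:[0,1]^d\to[-1,1]$, each determined measurably by $(X_1,Z_1,\ldots,X_{t-1},Z_{t-1})$. It assigns treatment according to
\[
\bbP(Z_t=1\mid\cH_{t-1},X_t)=\frac{1+f_t(X_t)}2.
\]
We call $f_t(X_t)$ the \textit{lean} and $\xi_t=W_t-f_t(X_t)$ the \textit{coin noise}.
\end{definition}

A rule that keeps private randomness is covered by taking $f_t$ to be the conditional mean of $W_t$ given the visible data. A \textit{reservoir design} \citep{morrison} decides from the covariates alone whether to give a unit a fair coin and leave it unpaired, or to pair it with an earlier unpaired unit and give it the opposite treatment. The lean is $0$ in the first case and $\pm1$ in the second.

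\begin{definition}\label{def:feedback}
The class $\cA_\Gamma$ consists of all arrival processes under which $X_t$ has a conditional density $p_t$ given $\cH_{t-1}$ with $1/\Gamma\le p_t\le\Gamma$.
\end{definition}

The design is not told the densities $p_t$. We write $\bbP_0$ and $\bbE_0$ for the special case of IID uniform arrivals.

\begin{assumption}\label{ass:outcomes}
The law of $Y_t$ given $(\cH_{t-1},X_t,Z_t)$ depends only on $(X_t,Z_t)$. It has mean $\mu_{Z_t}(X_t)$, variance $\sigma^2_{Z_t}(X_t)$ and uniformly bounded fourth moment.
\end{assumption}

Thus feedback changes who arrives, but creates no hidden confounding. Since there is no fixed population, the target is the average effect among the arrivals. It and the inverse propensity weighting estimator of \cite{morrison} are
\[
\bar\tau_T=\frac1T\sum_{t=1}^T\bigl(\mu_1(X_t)-\mu_0(X_t)\bigr),\qquad
\hat\tau_{\IPW}=\frac2T\sum_{t=1}^TW_tY_t.
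\]
Let $g=\mu_1+\mu_0$, and define
\[
S_T(g)=\sum_{t=1}^TW_tg(X_t),\qquad U_T=2\sum_{t=1}^TW_t\bigl(Y_t-\mu_{Z_t}(X_t)\bigr).
\]

\begin{proposition}\label{prop:decomp}
Under Assumption \ref{ass:outcomes}, $T(\hat\tau_{\IPW}-\bar\tau_T)=U_T+S_T(g)$, and the bias is $\bbE[S_T(g)]/T$. If the densities $p_t$ depend only on past covariates and treatments, then
\[
T\,\bbE[(\hat\tau_{\IPW}-\bar\tau_T)^2]=\frac{\bbE[U_T^2]}T+\frac{\bbE[S_T(g)^2]}T.
\]
\end{proposition}

The term $U_T/T$ is the error of an oracle who knows $g$ and subtracts the imbalance. Even when arrivals depend on responses, $\bbE[S_T(g)^2]/T$ is $T$ times the mean squared distance from $\hat\tau_{\IPW}$ to this oracle estimator.

For $s>0$, let $\underline s=\lceil s\rceil-1$. The H\"older ball $\cG_s$ contains the functions whose partial derivatives of orders $0,\ldots,\underline s$ are bounded by one, with those of order $\underline s$ being $(s-\underline s)$-H\"older with constant one. The \textit{excess risk} and the \textit{predictability} of a design are
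\[
\cE_T=\sup_{g\in\cG_s}\ \sup_{\cA_\Gamma}\ \frac{\bbE[S_T(g)^2]}T,\qquad
\Pi_T=\sum_{t=1}^T\bbE_0|f_t(X_t)|.
\]
Independent fair coins have $\cE_T=1$, and we call a design efficient if $\cE_T\to0$. Under $\bbP_0$, an optimal guesser predicts $(T+\Pi_T)/2$ assignments correctly on average, so $\Pi_T$ is the criterion of \cite{bh}.

Throughout, $s$, $d$ and $\Gamma>1$ are fixed, and
\[
a=\frac{2s}d,\qquad\gamma=\frac{a^2}{1+a}.
\]
Positive constants $c$ and $C$ depend only on $(s,d,\Gamma)$ unless we say otherwise. We write $\|\cdot\|_\rho$ for the $L^\rho$ norm of a random variable and $\|\cdot\|_\infty$ for the supremum norm of a function, and we set $\sgn0=0$.

\section{Constructing designs under feedback}\label{sec:methods}

Section \ref{ssec:general} shows that balance requires predictability and that predictability creates bias. Section \ref{ssec:tracking} constructs designs that attain the resulting lower bounds.

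\subsection{General results}\label{ssec:general}

Our first theorem holds for all designs, including those that watch for feedback and respond to it.

\begin{theorem}\label{thm:bias}
There is a constant $c=c(s,d)>0$ with the following property. For every design, every $T\ge1$ and every $\eta\in(0,1)$, there are a function $g\in\cG_s$ with $\|g\|_\infty\le T^{-s/d}$ and an arrival process with $|p_t-1|\le\eta$ such that
\[
\bbE[S_T(g)]\ge c\,\eta\,T^{-s/d}\,\Pi_T.
\]
The densities $p_t$ depend only on past covariates and treatments.
\end{theorem}

The natural way to create bias is to send units with large $g$ when the design leans toward treatment. Doing so reveals something about $g$, however, and the design could use later units to undo the damage. We avoid this by building $g$ from about $T$ bumps with random signs, and arranging that the data have law exactly $\bbP_0$ after averaging over the signs. Moreover, on almost every visit to a bump, the posterior mean of its sign is reset to agree with the current lean. A later correction therefore adds to the bias.

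Mixtures of bumps that are each seen only a few times are familiar from functional estimation \citep{robins}. Prescribing a martingale of posteriors and deriving the sampling rule from it is the splitting idea of \cite{am}.

\begin{corollary}\label{cor:pairs}
For a reservoir design, $\Pi_T$ is the expected number of pairs under $\bbP_0$, and
\[
\cE_T\ge\max\left\{1-\frac{2\Pi_T}T,\ \frac{c\,\Pi_T^2}{T^{1+a}}\right\}.
\]
If $s<d/2$, then every reservoir design has $\cE_T\ge1-CT^{-(1-a)/2}$. If $s=d/2$, then every reservoir design has $\cE_T\ge c$.
\end{corollary}

The packing design of \cite{morrison} has $\Pi_T/T\to1/2$. By Theorem \ref{thm:bias}, its worst-case bias is at least of order $\eta T^{-s/d}$, so it is not uniformly $\sqrt T$-consistent when $s<d/2$. The same holds for any rule that leans by a fixed amount on a positive fraction of units, such as Efron's coin or permuted blocks of a fixed size within fixed strata.

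A design cannot simply stop leaning, because it must cancel its own coin noise. The next result is a version of the classical trade-off that suits our setting.

\begin{proposition}\label{prop:predict}
For every design and all integers $1\le m\le T$,
\begin{align}
\Pi_T+m^{(1+a)/2}\sup_{g\in\cG_s}\bbE_0[S_T(g)^2]^{1/2}&\ge c\sqrt{Tm}\quad\text{if $m$ is a $d$th power},\label{eq:space}\\
\Pi_T+m\max_{t\le T}\bbE_0[S_t(1)^2]^{1/2}&\ge c\sqrt{Tm}.\label{eq:time}
\end{align}
\end{proposition}

Combining this with Theorem \ref{thm:bias} gives the lower bounds in Table \ref{tab:rates}.

\begin{theorem}\label{thm:lower}
\textup{(a)} For every $T$ and every design, $\cE_T\ge cT^{-\min\{\gamma,1\}}$.

\textup{(b)} If $a<2$, then every design has $\max_{t\le T}t\,\cE_t\ge cT^{1-a/2}$. In particular, a design that does not depend on the sample size has $\cE_T\ge cT^{-a/2}$ for infinitely many $T$.
\end{theorem}

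The exponent $\gamma$ has a simple explanation. Cancelling the coin noise in $m$ cells leaves an excess variance of order $m^{-a}$ and requires leans of order $\sqrt{m/T}$. Feedback turns these leans into a squared bias that contributes $mT^{-a}$. The two terms are equal at $m=T^{a/(1+a)}$.

An attraction of pairing for IID arrivals is that it needs no knowledge of the smoothness of $g$. Under feedback, no optimal design has this property.

\begin{corollary}\label{cor:adapt}
Consider any sequence of designs indexed by $T$.

\textup{(a)} There is a continuous $g$ for which $\sup_{\cA_\Gamma}\bbE[S_T(g)^2]/T$ does not tend to zero.

\textup{(b)} Suppose that $\gamma<1$ and $\cE_T=O(T^{-\gamma})$. Let $s'<s$ and $a'=2s'/d$. For large $T$, the excess risk over $\cG_{s'}$ is at least a constant times $T^{a/(1+a)-a'}$. This exceeds the minimax rate $T^{a'/(1+a')-a'}$ by a power of $T$.
\end{corollary}

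\subsection{Attaining the rates via tracking}\label{ssec:tracking}

Our designs treat the two parts of $W_t=\xi_t+f_t(X_t)$ differently. Coin noise forms a martingale under any feedback, so we cancel only its coarse-scale part. This determines a target $h_t$ for the leans. Feedback can distort the leans systematically, so we make them follow the target down to the spacing between observations. The resulting error is proportional to the size of the leans, which is small.

We need a standard multiscale basis \citep{alpert}. Let $m_k=2^{kd}$. Let $P_k$ be the orthogonal projection onto the functions that are polynomials of degree at most $\underline s$ on each dyadic cube of side $2^{-k}$. Put $Q_0=P_0$ and $Q_k=P_k-P_{k-1}$, and denote the kernels of these operators by $P_k(x,y)$ and $Q_k(x,y)$. Choose an orthogonal basis $\{\phi_j:j\in\Lambda_k\}$ for the range of $Q_k$, with $\int\phi_j^2=1/m_k$. For $k\ge2$, we obtain it by rescaling the basis for $k=1$ into each dyadic cube of side $2^{1-k}$. When $s\le1$, this is a Haar basis.

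Algorithm \ref{alg:track} keeps one account per basis function. The account records the difference between the leans actually used and their targets, and each new lean is chosen to reduce a weighted sum of powers of the accounts. The use of a potential on wavelet coefficients, with orthogonality supplying the drift, follows \cite{bjss}.

\begin{algorithm}[t]
\caption{Tracking a target with small leans (for $a<2$)}\label{alg:track}
\begin{algorithmic}[1]
\STATE \textbf{Input:} block length $n$, scale $\epsilon\in(0,1/4]$, and a rule that computes a function $h_t$ from earlier covariates and treatments
\STATE Set $\beta=(2-a)/4$, and let $q$ be the smallest even integer with $q\ge4/\beta$
\STATE Let $K\ge0$ be minimal with $m_K\ge n$, and set $r_j=0$ for $j\in\Lambda_0\cup\dots\cup\Lambda_K$
\FOR{$t=1,\ldots,n$}
\STATE Let $\bar h_t$ be $h_t$ clipped to $[-1/(4\Gamma),\,1/(4\Gamma)]$
\STATE Set $u_t=\sum_{k\le K}m_k^{\beta q-1}\sum_{j\in\Lambda_k}r_j^{q-1}\phi_j$
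\STATE Set $f_t=-(\Gamma|\bar h_t|+\epsilon)\sgn u_t$
\STATE Observe $X_t$, and treat with probability $(1+f_t(X_t))/2$
\STATE Add $f_t(X_t)\phi_j(X_t)-\int\bar h_t\phi_j$ to each $r_j$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:track}
Let $a<2$, and run Algorithm \ref{alg:track} on a block of arrivals from a process in $\cA_\Gamma$. Suppose that $\epsilon\le An^{-\lambda}$ for some $\lambda>0$, and that $\|h_t(x)\|_\rho\le A_\rho\epsilon$ for all $t$, $x$ and $\rho\ge1$. Define
\[
R_t(g)=\sum_{t'\le t}\left(f_{t'}(X_{t'})g(X_{t'})-\int h_{t'}g\right).
\]
Then, for every $t\le n$,
\[
\Bigl\|\sup_{g\in\cG_s}|R_t(g)|\Bigr\|_2\le C\epsilon n^{1-a/2}\qquad\text{and}\qquad\|f_t(X_t)\|_2\le C\epsilon,
\]
where $C$ may also depend on $A$, $\lambda$ and the $A_\rho$.
\end{proposition}

This is the order of bias that Theorem \ref{thm:bias} forces on a design with predictability $\epsilon n$. It remains to choose the targets. Let $k(n)$ be the largest $k$ with $m_k\le n^{a/(1+a)}$.

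\paragraph{Known sample size.}
Divide the units into consecutive blocks $I_1,\ldots,I_J$, each containing half of the remaining units, rounded up. Use fair coins on $I_1$. On a later block $I_i$ of length $n$, run Algorithm \ref{alg:track} with
\begin{equation}\label{eq:known}
h_t(y)=-\frac1n\sum_{t'\in I_{i-1}}\xi_{t'}P_{k(n)}(X_{t'},y),\qquad\epsilon=\tfrac14n^{-1/(2+2a)}.
\end{equation}
Each block thus cancels the coarse coin noise of the one before it.

\paragraph{Unknown sample size.}
Use blocks of lengths $1,2,4,\ldots$, restarting the time index in each. For a block of length $n$, put
\[
\ell_k=\bigl\lceil n^{1-a/2}m_k^{(1+a)/2}\bigr\rceil,\qquad\Sigma_n=\sum_{k\le k(n)}m_k^{(1-a)/4},
\]
and run Algorithm \ref{alg:track} with
\begin{equation}\label{eq:unknown}
h_t(y)=-\sum_{k\le k(n)}\frac1{\ell_k}\sum_{t'=\max\{1,\,t-\ell_k\}}^{t-1}\xi_{t'}Q_k(X_{t'},y),\qquad
\epsilon=\min\bigl\{\tfrac14,\ \Sigma_nn^{-(2-a)/4}\bigr\}.
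\end{equation}
Here the level-$k$ part of each unit's coin noise is cancelled in $\ell_k$ equal installments.

\begin{theorem}\label{thm:upper}
Let $0<a<2$.

\textup{(a)} Design \eqref{eq:known} has $\cE_T\le CT^{-\min\{\gamma,1\}}$, with an extra factor $\log^2(2T)$ if $\gamma=1$.

\textup{(b)} Design \eqref{eq:unknown} has $\cE_T\le CT^{-\min\{\gamma,a/2\}}$ for every $T$, with an extra factor $\log^2(2T)$ if $a=1$.

Both designs use treatment probabilities in $[1/4,3/4]$. If the covariate sequence is generated without regard to treatments or responses, then $\bbP(Z_t=1\mid X_1,\ldots,X_T)=1/2$.
\end{theorem}

For $a\ge2$, we use the inclusion $\cG_s\subset C\cG_{s'}$ for $s'<s$ and run the designs with $2s'/d$ slightly below $2$. This gives $\cE_T=O(T^{-1})$ for known $T$, and $\cE_T=O(T^{-1+\delta})$ for unknown $T$ and any chosen $\delta>0$. Together with Theorem \ref{thm:lower}, these bounds establish Table \ref{tab:rates}. They also give the oracle central limit theorem under feedback, in any dimension.

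\begin{corollary}\label{cor:clt}
Use design \eqref{eq:unknown} with arrivals in $\cA_\Gamma$. Suppose that Assumption \ref{ass:outcomes} holds, that $g$ is a multiple of a function in $\cG_s$, and that $\frac2T\sum_{t\le T}(\sigma_1^2(X_t)+\sigma_0^2(X_t))$ converges in probability to a constant $\sigma_*^2$. Then
\[
\sqrt T(\hat\tau_{\IPW}-\bar\tau_T)\overset{d}{\to}N(0,\sigma_*^2).
\]
\end{corollary}

\section{Examples and scope}\label{sec:scope}

For the Lipschitz means considered by \cite{morrison}, we have $a=2/d$. With $T$ known, the minimax excess risk is of order $T^{-1}$ for $d=1$ and $T^{-4/(d(d+2))}$ for $d\ge2$. For $d\ge3$, not knowing $T$ costs only a constant factor. When $d=3$, for instance, the packing design has excess risk at least of order $T^{1/3}$, fair coins have excess risk $1$, and design \eqref{eq:unknown} attains the optimal order $T^{-4/15}$. These are worst-case comparisons. We have not optimized constants or studied finite-sample performance by simulation.

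Some restriction on the feedback is necessary, by the orthogonal-vector argument from balancing games \citep{spencer}. Let $g_1$ and $g_2$ be the cosine and sine of $\pi$ times the first covariate. An unrestricted recruiter can make $(g_1(X_t),g_2(X_t))$ orthogonal to $(S_{t-1}(g_1),S_{t-1}(g_2))$ at every step. Then $S_T(g_1)^2+S_T(g_2)^2=T$, so no design is efficient.

Finally, our lower bounds concern the unadjusted estimator and designs that do not use responses, which is the setting of \cite{morrison} and \cite{cyt}. They do not apply to regression adjustment. For comparison, the usual exponent for learning $g$ from noisy responses is $a/(1+a)$. The exponents in Table \ref{tab:rates} are larger than this when $s>d/2$ and smaller when $s<d/2$.

\appendix
\section{Proofs}\label{sec:proofs}

We use three standard facts.

\textit{Martingales.} Given $(\cH_{t-1},X_t)$, the coin noise $\xi_t$ has mean zero and variance $1-f_t(X_t)^2$, and $|\xi_t|\le2$. If a martingale $N$ starts at zero, has increments bounded by $b$, and has total conditional variance at most $b^2$, then
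\begin{equation}\label{eq:moments}
\|N\|_\rho\le C_\rho b\qquad\text{for all }\rho\ge1.
\end{equation}
This follows by integrating the bound $\bbP(|N|>xb)\le2\exp(-x^2/(2+2x))$ of \cite{freedman}.

\textit{Bumps.} Fix a smooth nonzero function $0\le\psi\le1$ with compact support in $(0,1)^d$. There is a constant $c_0=c_0(s,d)\le1$ with the following property. If $L\ge1$ and the $\psi_j$ are copies of $\psi$ rescaled into distinct cells of a grid of side $1/L$ in $\bbR^d$, then the restriction of $c_0L^{-s}\sum_j\pm\psi_j$ to $[0,1]^d$ lies in $\cG_s$ for all choices of signs.

\textit{The multiscale basis.} By construction, each $j\in\Lambda_k$ has an associated dyadic cube $D_j$ such that
\[
|\phi_j|\le C\mathbf 1_{D_j},\qquad|D_j|\le C/m_k,\qquad\sum_{j\in\Lambda_k}\mathbf 1_{D_j}\le C,\qquad|\Lambda_k|\le Cm_k.
\]
Since $Q_k(x,y)=m_k\sum_{j\in\Lambda_k}\phi_j(x)\phi_j(y)$, we have
\begin{equation}\label{eq:kernel}
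|Q_k(x,y)|\le Cm_k,\qquad\int Q_k(x,y)^2\,dx\le Cm_k,
\end{equation}
and the same bounds hold for $P_k$. The operator $P_k$ acts cube by cube, is uniformly bounded in the supremum norm, and reproduces polynomials of degree at most $\underline s$. Taylor's theorem therefore gives, for $g\in\cG_s$,
\begin{equation}\label{eq:approx}
\|g-P_kg\|_\infty+\|Q_kg\|_\infty+\max_{j\in\Lambda_k}\Bigl|m_k\int g\phi_j\Bigr|\le Cm_k^{-a/2}.
\end{equation}

\begin{proof}[\bf Proof of Proposition \ref{prop:decomp}]
Checking both values of $Z_t$ gives $2W_t\mu_{Z_t}=\mu_1-\mu_0+W_tg$, which yields the decomposition. Each summand of $U_T$ has mean zero given $(\cH_{t-1},X_t,Z_t)$. If the densities do not use responses, then later covariates and treatments are independent of $Y_t$ given the covariates and treatments through time $t$. In that case $\bbE[U_TS_T(g)]=0$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:bias}]
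Let $L$ be the smallest positive even integer with $M=L^d\ge16T$. View the cube as a torus and divide it into $M$ cells of side $1/L$. Call a fixed half of them active and the others spare, and then translate the whole grid by a vector $y$. Denote the active cells by $B_1,\ldots,B_{M/2}$, and let a bijection $\pi$ attach a spare cell $B_j'$ to each $B_j$. We will average over $y$ and $\pi$ at the end.

Let $\psi_j$ be the bump in $B_j$. For $\zeta\in\{-1,1\}^{M/2}$, put
\[
g_\zeta=\omega\sum_j\zeta_j\psi_j,\qquad\omega=c_0L^{-s}.
\]
The bump fact, applied to the periodic extension, shows that $g_\zeta\in\cG_s$. Also $cT^{-s/d}\le\omega\le T^{-s/d}$.

We first construct the arrival process. Let $\delta=\eta/12$. Call $j$ \textit{open} at time $t$ if none of $X_1,\ldots,X_{t-1}$ lies in $B_j'$. Starting from $v_{j,0}=0$, define $v_{j,t}=\tilde v_{j,t}(X_t)$, where
\[
\tilde v_{j,t}(x)=
\begin{cases}
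\delta\sgn f_t(x)&\text{if $j$ is open at time $t$ and $x\in B_j$},\\
2v_{j,t-1}-\delta M\int_{B_j}\sgn f_t&\text{if $j$ is open at time $t$ and $x\in B_j'$},\\
v_{j,t-1}&\text{otherwise}.
\end{cases}
\]
If $j$ is open at time $t$, then $|v_{j,t-1}|\le\delta$. Once it ceases to be open, its value never changes. Hence $|\tilde v_{j,t}|\le3\delta$ at all times. In every case, the average of $\tilde v_{j,t}$ over $B_j\cup B_j'$ equals $v_{j,t-1}$. It follows that
\[
p_t^\zeta(x)=\frac{1+\zeta_j\tilde v_{j,t}(x)}{1+\zeta_jv_{j,t-1}},\qquad x\in B_j\cup B_j',
\]
is a probability density determined by past covariates and treatments. It satisfies $|p_t^\zeta-1|\le6\delta/(1-3\delta)\le\eta$. Let $\bbE_\zeta$ denote expectation under these arrivals.

We next compute the bias. The treatment rule is the same under all arrival processes, and at most one $v_j$ changes at each step. The likelihood ratio of $(X_1,Z_1,\ldots,Z_{t-1},X_t)$ with respect to $\bbP_0$ therefore telescopes:
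\[
\prod_{t'\le t}p_{t'}^\zeta(X_{t'})=\prod_j(1+\zeta_jv_{j,t}).
\]
The average over $\zeta$ of $\zeta_j$ times this product is $v_{j,t}$. Since $\bbE_\zeta[W_tg_\zeta(X_t)]=\bbE_\zeta[f_t(X_t)g_\zeta(X_t)]$, we obtain
\begin{align*}
2^{-M/2}\sum_\zeta\bbE_\zeta[S_T(g_\zeta)]
&=\omega\sum_{t\le T}\bbE_0\Bigl[f_t(X_t)\sum_jv_{j,t}\psi_j(X_t)\Bigr]\\
&\ge\omega\delta\sum_{t\le T}\bbE_0\Bigl[|f_t(X_t)|\sum_j\psi_j(X_t)\bigl(1-4\cdot\mathbf 1\{j\text{ is not open at time }t\}\bigr)\Bigr].
\end{align*}
For the inequality, suppose that $X_t\in B_j$. Then $f_t(X_t)v_{j,t}$ equals $\delta|f_t(X_t)|$ if $j$ is open, and it is at least $-3\delta|f_t(X_t)|$ otherwise.

Neither $\bbP_0$ nor the design depends on $(y,\pi)$, so we can average over these with the data held fixed. At most $T$ of the $M/2$ spare cells are ever visited. For uniformly random $\pi$, the probability that a given $j$ is not open is thus at most $2T/M\le1/8$. For uniformly random $y$, the mean of $\sum_j\psi_j(X_t)$ is $\frac12\int\psi$. Averaging first over $\pi$ and then over $y$ bounds the mean of the last display below by
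\[
\frac{\omega\delta}4\Bigl(\int\psi\Bigr)\Pi_T.
\]
Some choice of $(y,\pi,\zeta)$ attains at least this value.
\end{proof}

Taking $\eta=1-1/\Gamma$ places these arrivals in $\cA_\Gamma$. Every design therefore satisfies
\begin{equation}\label{eq:pi-risk}
\Pi_T\le CT^{a/2}\sqrt{T\cE_T}.
\end{equation}

\begin{proof}[\bf Proof of Corollary \ref{cor:pairs}]
The absolute lean is the indicator that a pair is formed. Under $\bbP_0$, and given the covariates, the pairs cancel in $S_T(1)$ and the unpaired units have independent fair signs. Hence $\bbE_0[S_T(1)^2]=T-2\Pi_T$. Together with \eqref{eq:pi-risk}, this proves the displayed bound. If $\cE_T\le1$, then $\Pi_T\le CT^{(1+a)/2}$, which gives the claim for $a<1$. For $a=1$, consider separately the cases $\Pi_T\le T/4$ and $\Pi_T>T/4$.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{prop:predict}]
Let $\chi_{i,t}\ge0$, for $i\le m$ and $t\le T$, be deterministic functions with
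\[
\sum_i\chi_{i,t}\le1\quad\text{for each }t,\qquad\frac{c_1T}m\le\sum_t\int\chi_{i,t}^2\le\frac{2T}m\quad\text{for each }i,
\]
where $c_1>0$ is a constant. Put $G_i=\sum_tW_t\chi_{i,t}(X_t)$ and $N_i=\sum_t\xi_t\chi_{i,t}(X_t)$. We claim that
\begin{equation}\label{eq:master}
\Pi_T+\sum_i\bbE_0|G_i|\ge c\sqrt{Tm}.
\end{equation}
This is immediate if $\Pi_T\ge c_1T/2$, because $m\le T$. Otherwise,
\[
\sum_i\bbE_0N_i^2=\sum_t\bbE_0\Bigl[(1-f_t(X_t)^2)\sum_i\chi_{i,t}(X_t)^2\Bigr]\ge c_1T-\Pi_T\ge\frac{c_1T}2.
\]
By \eqref{eq:moments}, $\sum_i\bbE_0N_i^4\le CT^2/m$. H\"older's inequality then gives
\[
\sum_i\bbE_0|N_i|\ge\frac{(\sum_i\bbE_0N_i^2)^{3/2}}{(\sum_i\bbE_0N_i^4)^{1/2}}\ge c\sqrt{Tm}.
\]
Since $\sum_i\bbE_0|G_i-N_i|\le\Pi_T$, this proves \eqref{eq:master}.

For \eqref{eq:space}, let $\chi_{i,t}=\psi_i$ be the bump in the $i$th of $m$ equal cubes. Averaging $\bbE_0[S_T(g)^2]$ over $g=c_0m^{-a/2}\sum_i\pm\psi_i$ shows that
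\[
c_0^2m^{-a}\sum_i\bbE_0G_i^2\le\sup_{g\in\cG_s}\bbE_0[S_T(g)^2].
\]
Now apply the Cauchy--Schwarz inequality in \eqref{eq:master}.

For \eqref{eq:time}, divide $\{1,\ldots,T\}$ into $m$ intervals whose lengths differ by at most one, and let $\chi_{i,t}$ indicate that $t$ lies in the $i$th. Each $G_i$ is then a difference of two values of $S_t(1)$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:lower}]
Let $m$ be the largest $d$th power not exceeding $T^{a/(1+a)}$. Then $m^{(1+a)/2}\le T^{a/2}$, so \eqref{eq:space} and \eqref{eq:pi-risk} give $T^{a/2}\sqrt{T\cE_T}\ge c\sqrt{Tm}$. Thus
\[
\cE_T\ge cmT^{-a}\ge cT^{-\gamma}.
\]
Next, let $g\in\cG_s$ be the first coordinate function. We have $|S_T(g)|\ge\bigl||S_{T-1}(g)|-g(X_T)\bigr|$. Under $\bbP_0$, the variable $g(X_T)$ is uniform and independent of the past, so $T\cE_T\ge1/12$. This proves (a).

For (b), let $V=\max_{t\le T}t\,\cE_t$ and $m=\lceil T^{a/2}\rceil\le T$. By \eqref{eq:time} and \eqref{eq:pi-risk}, $T^{a/2}\sqrt V\ge c\sqrt{Tm}$, so $V\ge cT^{1-a/2}$. A maximizing $t$ satisfies $\cE_t\ge ct^{-a/2}$. It tends to infinity with $T$, because $t\,\cE_t\le t^2$.
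\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor:adapt}]
For (a), each $\nu_T(g)=\sup_{\cA_\Gamma}\|S_T(g)\|_2/\sqrt T$ is a continuous seminorm on the space of continuous functions on the cube. Suppose that $\nu_T(g)\to0$ for every such $g$. By the uniform boundedness principle, there is a finite $A$ with $\nu_T(g)\le A\|g\|_\infty$ for all $T$ and $g$. Theorem \ref{thm:bias} then gives $\Pi_T\le CA\sqrt T$. On the other hand, \eqref{eq:master} with $m$ fixed bumps gives $\liminf_T\Pi_T/\sqrt T\ge c\sqrt m$. For large $m$, this is a contradiction.

For (b), apply \eqref{eq:space} with $m$ the largest $d$th power not exceeding $\delta T^{a/(1+a)}$. The second term on its left side is $O(\delta^{a/2}\sqrt{Tm})$. For a small enough constant $\delta$ and large $T$, we get $\Pi_T\ge c\sqrt{Tm}$. Theorem \ref{thm:bias} for $\cG_{s'}$ now bounds the excess risk below by a constant times $mT^{-a'}$.
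\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{prop:track}]
Let $\bar R_t$ be defined like $R_t$, with $\bar h$ in place of $h$. For $\rho=1+1/\lambda$, we have $|h_t-\bar h_t|\le(4\Gamma)^{\rho-1}|h_t|^\rho$. Hence
\[
\Bigl\|\sup_{g\in\cG_s}|R_t(g)-\bar R_t(g)|\Bigr\|_2\le Cn\epsilon^\rho\le C\epsilon,
\]
and it suffices to bound $\bar R_t$. Put $b_t=\Gamma|\bar h_t|+\epsilon$. Then $|f_t|\le b_t\le1/2$, and $\|b_t(x)\|_\rho\le C_\rho\epsilon$ for all $\rho\geq1$. In particular, $\bbE[f_t(X_t)^2]\le\Gamma\int\bbE[b_t^2]\le C\epsilon^2$.

Let $M=m_K$, so that $n\le M\le2^dn$. After step $t$, account $j$ equals $\bar R_t(\phi_j)$. Define
\[
\theta_k=\epsilon\Bigl(\frac M{m_k}\Bigr)^\beta,\qquad w_k=\frac1{m_k\theta_k^q},\qquad\Phi_t=\sum_{k\le K}w_k\sum_{j\in\Lambda_k}\bar R_t(\phi_j)^q.
\]
We will show that $\bbE\Phi_t\le C$ for $t\le n$.

Fix $t$. Write $\bbE'$ for expectation given the history before unit $t$, and put $r_j=\bar R_{t-1}(\phi_j)$ and $\Delta_j=\bar R_t(\phi_j)-r_j$. Since $q$ is even,
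\[
(r_j+\Delta_j)^q\le r_j^q+qr_j^{q-1}\Delta_j+C\bigl(r_j^{q-2}\Delta_j^2+\Delta_j^q\bigr).
\]

We begin with the linear terms. The function $u=\sum_kw_k\sum_{j\in\Lambda_k}r_j^{q-1}\phi_j$ is a positive multiple of $u_t$. Because $p_t\ge1/\Gamma$,
\[
\sum_kw_k\sum_{j\in\Lambda_k}r_j^{q-1}\bbE'\Delta_j=\int(f_tp_t-\bar h_t)u\le\int\Bigl(-\frac{b_t}\Gamma+|\bar h_t|\Bigr)|u|=-\frac\epsilon\Gamma\int|u|.
\]
Integrate $u$ against the uniformly bounded function $\sum_{j\in\Lambda_k}\sgn(r_j)\phi_j$. By orthogonality, for each $k\le K$,
\[
\int|u|\ge\frac{cw_k}{m_k}\sum_{j\in\Lambda_k}|r_j|^{q-1}\ge cw_k\sum_{j\in\Lambda_k}|D_j|\,|r_j|^{q-1}.
\]
We average these inequalities with weights proportional to $\alpha_k=(m_k/M)^{\beta/2}\le1$, noting that $\sum_{k\le K}\alpha_k\le C$.

For the remaining terms, the bound $p_t\le\Gamma$ and Jensen's inequality give $\bbE'\Delta_j^i\le C\int_{D_j}b_t^i$ for $i\in\{2,q\}$. Altogether,
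\[
\bbE'\Phi_t-\Phi_{t-1}\le\sum_kw_k\sum_{j\in\Lambda_k}\int_{D_j}\Bigl(-c\epsilon\alpha_k|r_j|^{q-1}+C|r_j|^{q-2}b_t^2+Cb_t^q\Bigr).
\]
The first two terms of the integrand have a positive sum only where $|r_j|\le Cb_t^2/(\epsilon\alpha_k)$. Their sum is therefore at most $C(\epsilon\alpha_k)^{2-q}b_t^{2q-2}$. Using the bounded overlap of the $D_j$, the moment bounds on $b_t$, and $\beta q\ge4$, we obtain
\[
\bbE[\Phi_t-\Phi_{t-1}]\le C\sum_{k\le K}w_k\epsilon^q\alpha_k^{-q}
=C\sum_{k\le K}\frac1{m_k}\Bigl(\frac{m_k}M\Bigr)^{\beta q/2}
\le C\sum_{k\le K}\frac{m_k}{M^2}\le\frac CM.
\]
As $\Phi_0=0$ and $n\le M$, it follows that $\bbE\Phi_t\le C$.

Finally, H\"older's inequality gives $\sum_{j\in\Lambda_k}|\bar R_t(\phi_j)|\le Cm_k\theta_k\Phi_t^{1/q}$. Since $1-a/2=2\beta$, the bounds \eqref{eq:approx} show that, simultaneously for all $g\in\cG_s$,
\begin{align*}
|\bar R_t(P_Kg)|&\le C\Phi_t^{1/q}\sum_{k\le K}m_k^{2\beta}\theta_k\le C\epsilon M^{2\beta}\Phi_t^{1/q},\\
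|\bar R_t(g-P_Kg)|&\le CM^{-a/2}\sum_{t'\le t}\Bigl(|f_{t'}(X_{t'})|+\int|\bar h_{t'}|\Bigr).
\end{align*}
Both right sides have $L^2$ norm at most $C\epsilon n^{1-a/2}$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:upper}]
Fix $g\in\cG_s$ and a process in $\cA_\Gamma$.

For (a), the block lengths $n_i$ satisfy $n_J=1$, $n_{i-1}\le3n_i$ and $n_i\asymp2^{J-i}$. Consider a block $i\ge2$, and write $n=n_i$ and $m=m_{k(n)}\asymp n^{a/(1+a)}$. By \eqref{eq:kernel}, the target \eqref{eq:known} at any fixed $y$ is a martingale sum whose increments and total conditional variance are at most $Cm/n$. Since $m\le n$, \eqref{eq:moments} gives
\[
\|h_t(y)\|_\rho\le C_\rho\sqrt{m/n}\le C_\rho\epsilon.
\]
So Proposition \ref{prop:track} applies. Let $R^{(i)}(g)$ be the tracking error at the end of block $i$. We have
\[
\sum_{t\in I_i}f_t(X_t)g(X_t)=R^{(i)}(g)-\sum_{t\in I_{i-1}}\xi_t(P_{k(n_i)}g)(X_t),
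\]
and therefore
\[
S_T(g)=\xi_Tg(X_T)+\sum_{i=2}^J\Bigl(R^{(i)}(g)+\sum_{t\in I_{i-1}}\xi_t(g-P_{k(n_i)}g)(X_t)\Bigr).
\]
The inner sum is a martingale sum. By Proposition \ref{prop:track} and \eqref{eq:approx}, the $i$th term has $L^2$ norm at most
\[
Cn^{1-a/2-1/(2+2a)}+C\sqrt n\,m^{-a/2}\le Cn^{(1-\gamma)/2}.
\]
Summing over blocks bounds $\|S_T(g)\|_2$ by $CT^{(1-\gamma)/2}$ if $\gamma<1$, by $C\log(2T)$ if $\gamma=1$, and by $C$ if $\gamma>1$.

For (b), consider a block of length $n$. For $k\le k(n)$ we have $m_k^{(1-a)/2}\le n^{1-a/2}$, so $\ell_k\ge m_k$. Applying \eqref{eq:moments} and \eqref{eq:kernel} to each level of \eqref{eq:unknown} gives
\[
\|h_t(y)\|_\rho\le C_\rho\sum_{k\le k(n)}\sqrt{m_k/\ell_k}\le C_\rho\Sigma_nn^{-(2-a)/4}.
\]
Summing the geometric series in $\Sigma_n$ shows that
\begin{equation}\label{eq:sigma}
\Sigma_n^2\,n^{1-a/2}\le
\begin{cases}
Cn^{1-\gamma}&\text{if }a<1,\\
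Cn^{1/2}\log^2(2n)&\text{if }a=1,\\
Cn^{1-a/2}&\text{if }1<a<2.
\end{cases}
\end{equation}
In each case $\Sigma_nn^{-(2-a)/4}\le Cn^{-\lambda}$ for some $\lambda>0$; for $a<1$, one can take $\lambda=1/(2+2a)$. Hence $\epsilon\asymp\Sigma_nn^{-(2-a)/4}$, and Proposition \ref{prop:track} applies.

By time $t$, a fraction $\min\{(t-t')/\ell_k,1\}$ of the level-$k$ part of $\xi_{t'}$ has been included in the targets. The imbalance among the first $t\le n$ units of the block is thus exactly
\[
\sum_{t'\le t}\xi_{t'}(g-P_{k(n)}g)(X_{t'})+\sum_{k\le k(n)}\sum_{t'\le t}\xi_{t'}\Bigl(1-\frac{t-t'}{\ell_k}\Bigr)_+(Q_kg)(X_{t'})+R_t(g).
\]
For fixed $t$, each sum over $t'$ is a martingale sum, and the one at level $k$ has at most $\ell_k$ nonzero terms. The $L^2$ norm of the imbalance is therefore at most
\[
Cn^{(1-\gamma)/2}+C\sum_{k\le k(n)}\sqrt{\ell_k}\,m_k^{-a/2}+C\epsilon n^{1-a/2}\le Cn^{(1-\gamma)/2}+C\Sigma_nn^{(2-a)/4}.
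\]
By \eqref{eq:sigma}, this is at most $Cn^{(1-\min\{\gamma,a/2\})/2}$, with an extra factor $\log(2n)$ if $a=1$. The exponent is positive, so summing over the blocks begun by time $T$ proves (b).

The treatment probabilities lie in $[1/4,3/4]$ because $|f_t|\le1/2$. For a fixed covariate sequence, reversing all earlier treatments reverses the signs of the coin noises, targets, accounts and leans, by induction on $t$. Without feedback, $(W_1,\ldots,W_T)$ and its negative thus have the same law given the covariates.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor:clt}]
Theorem \ref{thm:upper} gives $S_T(g)=o_p(\sqrt T)$, so by Proposition \ref{prop:decomp} it suffices to consider $U_T/\sqrt T$. Given $(\cH_{t-1},X_t,Z_t)$, the $t$th summand of $U_T$ has mean zero, bounded fourth moment, and variance
\[
4\sigma_{Z_t}^2(X_t)=2(\sigma_1^2+\sigma_0^2)(X_t)+2\bigl(\xi_t+f_t(X_t)\bigr)(\sigma_1^2-\sigma_0^2)(X_t).
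\]
The average of the last term tends to zero in probability. Indeed, the part involving $\xi_t$ is a bounded martingale difference, and $\bbE|f_t(X_t)|\to0$ by Proposition \ref{prop:track}. The average conditional variance thus converges in probability to $\sigma_*^2$, and the martingale central limit theorem completes the proof.
\end{proof}

\end{document}
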